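\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\rm T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Horizon Bounds for Receding Horizon Consensus in General Linear Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the prediction horizon must depend on the network in the unconstrained receding horizon consensus scheme of Li and Yan. The agents have identical stabilizable dynamics $(A,B)$ and uniformly bounded cost weights, with uniformly positive definite stage weights. They communicate over a fixed weighted digraph with constant delays. The known consensus criterion requires a stability test at every nonzero Laplacian eigenvalue. We show that, for single-input agents or for agents sharing a state weight, this test is unnecessary beyond a threshold horizon: consensus holds if and only if the graph has a spanning tree or $\ker(A-I)=\{0\}$, and the common limit lies in $\ker(A-I)$. The threshold is independent of the graph, the number of agents and the delays for single-input agents, for a shared state weight when $\dim\ker(A-I)\leq1$, and for almost all weights when the agents use the same weights and horizon. For an arbitrary shared state weight it is at most logarithmic in the number of agents and the largest delay. Two exactly solved examples show that neither the logarithm nor, for multi-input agents, the shared state weight can be removed.
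\end{abstract}

\section{INTRODUCTION}
Consensus is a basic task in the cooperative control of networked systems \cite{OM04,Mor05,RB05}. For integrator agents, a simple averaging rule works on every graph with a spanning tree. For general linear agents with relative state feedback, the dynamics and the Laplacian spectrum must be compatible \cite{YX11}, and fixed gains can lose stability as the network grows \cite{TBS}. This paper asks which of these behaviors occurs when each agent obtains its input by receding horizon control (RHC), using the last states received from its neighbors as targets.

One group of results of this kind concerns integrators. Ferrari-Trecate {\em et al.} \cite{FT09} treat constrained single and double integrators through the geometry of optimal paths. Unconstrained first-order agents are studied in \cite{ZL13,LSY16}, and Jiao {\em et al.} \cite{JTC} let single integrators solve a discounted tracking problem whose reference is a frozen local average. Recently, Noroozi \cite{Nor26} proposed a general scheme with terminal convex hull constraints, with explicit horizons for single and double integrators.

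A second group covers general linear agents by using more information. The inverse optimal design of \cite{LYSL} and the terminal update law of \cite{Bian} are tuned to the graph spectrum. Predicted trajectories are exchanged in \cite{Bian,ZJWL}, and a distributed primal-dual iteration is run at each time step in \cite{Bai26}. Outside RHC, graph-independent designs have been obtained with dynamic protocols that exchange controller variables \cite{NLSS}. Several of these works handle constraints or moving consensus trajectories, which are not considered here.

The closest work is that of Li and Yan \cite{LY}, whose scheme is static and needs one state transmission per step. Their main result \cite[Theorem 2]{LY} characterizes consensus by a spanning tree together with the stability of one matrix for each nonzero eigenvalue of the normalized Laplacian. Its proof uses identical gains for all agents, and their sufficient condition \cite[Theorem 3]{LY} also involves these eigenvalues. It is left open whether a long horizon makes the test succeed, and whether one horizon can serve all networks. The contribution of the present paper has two parts.
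\begin{itemize}
\item We remove the spectral condition for long horizons, provided that the agents have a single input or share their state weight (Theorem \ref{thm_main}). The other weights and the horizons may differ between agents, and constant delays are allowed. Given bounds on the weights, one horizon serves all networks in the single-input case, and in the shared-weight case when $\dim\ker(A-I)\leq1$. For identically tuned agents, the same holds for every stabilizable plant and almost all weights (Corollary \ref{cor_generic}). In the remaining shared-weight cases a logarithmic horizon suffices. With a modified terminal cost, every horizon suffices (Corollary \ref{cor_terminal}).
\item We show that the restrictions are needed. For one four-state plant with fixed weights, the threshold horizon for delay-free networks of $M$ agents is $\log_2M+O(1)$, which matches our upper bound including its leading constant (Theorem \ref{thm_ring}). Two agents with two inputs and different state weights can diverge at every horizon.
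\end{itemize}

The analysis starts from the observation that the infinite horizon protocol does not amplify its reference in the norm of the state weight. When $1$ is an eigenvalue of $A$, this property has no margin, so continuity in the horizon gives no bound that is uniform over networks. The main work is to control the finite horizon error near that eigenvalue. We use several established ideas: completion of squares in linear quadratic tracking \cite{AM90}, weighted sums of dissipation inequalities \cite{MH78}, the separation of slow and fast variables \cite{KKO}, and sector bounds obtained from cycle lengths \cite{KS78,KLO}. Sector bounds for weighted Laplacians also underlie the phase analysis of \cite{WCQ}.

Section \ref{sec_problem} describes the network, and Section \ref{sec_protocol} derives the properties of a single controlled agent. Section \ref{sec_analysis} proves the consensus results, Section \ref{sec_cases} gives the two examples, and Section \ref{sec_conclusion} concludes.

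The following notation is used. The transpose and the conjugate transpose are $X\T$ and $X^*$. The Euclidean norm and the induced matrix norm are both written $|\cdot|$, and $|x|_P^2=x^*Px$. The imaginary unit is $\iota$. Real subspaces are identified with their complexifications when complex vectors occur. A matrix is called stable if its spectral radius is less than one.

\section{Problem Formulation}\label{sec_problem}
There are $M$ agents with dynamics
\begin{equation}\label{eq_agent}
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i(k)\in\mathbb{R}^n,\quad u_i(k)\in\mathbb{R}^m .
\end{equation}
The pair $(A,B)$ is assumed stabilizable. The space of unforced equilibria is
\[
E\triangleq\ker(A-I).
\]

The digraph $\cG$ has weights $a_{ij}\geq0$. If $a_{ij}>0$, agent $i$ receives $x_j(k-\tau_{ij})$ at time $k$, where $\tau_{ij}\in\{0,\dots,\bar\tau\}$ is constant. Self-loops are allowed, and an agent without neighbors is given one. Thus $w_{ij}\triangleq a_{ij}/\sum_la_{il}$ is defined, and $\sum_jw_{ij}=1$.

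We recall some standard facts. A strongly connected component $\cC$ is \emph{closed} if $w_{ij}=0$ for all $i\in\cC$, $j\notin\cC$. There is always a closed component, and there is exactly one if and only if $\cG$ has a spanning tree. By the Perron--Frobenius theorem, each component $\cC$, closed or not, carries a unique positive probability vector $(\pi_i)_{i\in\cC}$ such that $f_{ij}\triangleq\pi_iw_{ij}$ satisfies
\begin{equation}\label{eq_balance}
\sum_{i\in\cC}f_{ij}=\sum_{i\in\cC}f_{ji}\leq\pi_j,\qquad j\in\cC .
\end{equation}
Hence $(f_{ij})_{i,j\in\cC}$ is a circulation, and so it is a nonnegative combination of indicator functions of simple directed cycles.

\begin{definition}
The duration of a cycle is the sum of $1+\tau_{ij}$ over its edges. The \emph{cycle time} $\ell$ is the least positive integer such that the circulation of every component is a nonnegative combination of cycles of duration at most $\ell$.
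\end{definition}

Whatever the edge weights, $\ell\leq M(1+\bar\tau)$. If $a_{ij}=a_{ji}$ for all $i,j$, then $f_{ij}=f_{ji}$ and $\ell\leq2(1+\bar\tau)$.

\begin{definition}
The network reaches consensus if $x_i(k)-x_j(k)\to0$ for all $i,j$ and all initial data $x_l(-s)$, $1\leq l\leq M$, $0\leq s\leq\bar\tau$.
\end{definition}

\section{Distributed RHC based Consensus Protocol}\label{sec_protocol}
This section recalls the scheme and then expresses its protocol as a structured perturbation of the infinite horizon protocol.

\subsection{Distributed RHC Scheme}
At time $k$, agent $i$ solves the following problem and applies $u_i(k)=\hat u_0$.
\begin{problem}\label{prob}
Minimize
\begin{align*}
J_i={}&\sum_{l=0}^{N_i-1}\Big(|\hat u_l|_{R_i}^2+\sum_jw_{ij}|\hat x_l-x_j(k-\tau_{ij})|_{Q_i}^2\Big)\\
&+\sum_jw_{ij}|\hat x_{N_i}-x_j(k-\tau_{ij})|_{S_i}^2
\end{align*}
subject to $\hat x_0=x_i(k)$ and $\hat x_{l+1}=A\hat x_l+B\hat u_l$. Here $N_i\geq1$, and the weights are symmetric and satisfy, for some $\beta\geq1$,
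\begin{equation}\label{eq_bounds}
\beta^{-1}I\leq Q_i\leq\beta I,\qquad \beta^{-1}I\leq R_i\leq\beta I,\qquad 0\leq S_i\leq\beta I .
\end{equation}
\end{problem}

The cost changes only by an additive constant if every received state is replaced by the reference
\[
r_i(k)\triangleq\sum_jw_{ij}x_j(k-\tau_{ij}).
\]

\begin{remark}
With unit edge weights, no delays and equal horizons, this is \cite[Problem 1]{LY} with the cost divided by the in-degree. In this normalization, the design condition imposed on the input weights in \cite{LY} reads $R_1=\dots=R_M$.
\end{remark}

\subsection{Specific Consensus Protocol}
We consider one agent and drop its index. Let $P$ be the stabilizing solution of the algebraic Riccati equation for $(A,B,Q,R)$, and put
\begin{gather*}
\Omega=R+B\T PB,\qquad K=\Omega^{-1}B\T PA,\qquad F=A-BK,\\
H=(I-F\T)^{-1}Q,\qquad G=\Omega^{-1}B\T H .
\end{gather*}
The Riccati equation has the standard forms \cite{AM90}
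\begin{gather}
P=Q+F\T PA=Q+K\T RK+F\T PF,\label{eq_are}\\
|Ax+Bu|_P^2-|x|_P^2+|x|_Q^2+|u|_R^2=|u+Kx|_\Omega^2\quad\text{for all }x,u.\label{eq_square}
\end{gather}

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $(A,B,\beta)$ and may change from line to line, and $O(t)$ denotes a quantity of norm at most $Ct$. Comparison with one fixed stabilizing feedback gives $Q\leq P\leq CI$. Since $F\T PF\leq P-Q$, there is $\rho=\rho(A,B,\beta)\in(0,1)$ with
\begin{equation}\label{eq_decay}
|F^l|\leq C\rho^l,\qquad l\geq0 .
\end{equation}
In particular $\Omega,\Omega^{-1},K,H,G$ are $O(1)$. The effect of the finite horizons is measured by
\[
\eps\triangleq\max_i|F_i^{N_i-1}| .
\]

For the rest of this section we use the coordinates $Q^{1/2}x$, so that $Q=I$. This changes the relevant norms and singular values by factors of at most $\beta$, which are absorbed in the constants. Let $\Pi$ be the orthogonal projector onto $E$, and write $x^\perp=x-\Pi x$.

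\begin{theorem}\label{thm_protocol}
For the state $x$ and the reference $r$, Problem \ref{prob} produces the input
\begin{equation}\label{eq_protocol}
u=-Kx+Gr+e,\qquad e=\Lambda(x-r)+\Lambda'r^\perp ,
\end{equation}
where $\Lambda,\Lambda'$ are real matrices of norm at most $C\eps$.
\end{theorem}

The proof uses the first part of the following lemma.

\begin{lemma}\label{lem_T}
Let $T\triangleq G\T\Omega G=(I-F)^{-1}BG$. For $v\in E$ we have $Hv=Pv$, $Gv=Kv$ and $Tv=v$. Moreover, $T$ preserves $E^\perp$, and $0\leq T\leq\theta_0I$ on $E^\perp$ for some $\theta_0=\theta_0(A,B,\beta)<1$.
\end{lemma}
\begin{IEEEproof}
For $v\in E$, (\ref{eq_are}) gives $(I-F\T)Pv=v$, that is, $Hv=Pv$. Then $Gv=\Omega^{-1}B\T PAv=Kv$. Therefore $(I-F)v=BKv=BGv$, which means $Tv=v$.

The matrix $T$ is symmetric and positive semidefinite, so it preserves $E^\perp$. Let $r\in E^\perp$ be a unit eigenvector with eigenvalue $t>0$. Set $x=Tr=tr$ and $u=-Kx+Gr$. Then $Ax+Bu=x$, and (\ref{eq_square}) gives $t^2+|u|_R^2=|Gr|_\Omega^2=t$. Let $s$ be the least nonzero singular value of $I-A$, and let $\kappa=|BR^{-1/2}|$. From $t(I-A)r=Bu$ we get $t^2s^2\leq\kappa^2t(1-t)$. Hence $t\leq\kappa^2/(\kappa^2+s^2)$, where $\kappa\leq C$ and $s\geq c$.
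\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_protocol}]
Take $e_l=\hat u_l+K\hat x_l-Gr$ as decision variables, and let $\mathbf e$ be their stack. Put $\Phi(\xi)=|\xi|_P^2-2\xi\T Hr$. From (\ref{eq_square}), $H=I+F\T H$ and $B\T H=\Omega G$,
\begin{equation}\label{eq_telescope}
|\hat x_l-r|^2+|\hat u_l|_R^2+\Phi(\hat x_{l+1})-\Phi(\hat x_l)=|e_l|_\Omega^2+|r|^2-|Gr|_\Omega^2 .
\end{equation}
Summing over $l$ shows that, up to terms independent of $\mathbf e$,
\begin{equation}\label{eq_J}
J=\sum_{l<N}|e_l|_\Omega^2+\hat x_N\T(S-P)\hat x_N+2\hat x_N\T(H-S)r .
\end{equation}
Here $\hat x_N=F^Nx+\sum_{l<N}F^{N-1-l}B(Gr+e_l)$. By (\ref{eq_decay}), $|\hat x_N|\leq C(|x|+|r|+|\mathbf e|)$, and the part of $J$ that is linear in $\mathbf e$ is $O((|x|+|r|)|\mathbf e|)$.

The part of $J$ that is quadratic in $\mathbf e$ equals the cost for $x=r=0$. In that case $e_l=\hat u_l+K\hat x_l$, so this part is at least $\sum_{l<N}(|\hat x_l|^2+|\hat u_l|_R^2)\geq c|\mathbf e|^2$. The minimizer is therefore unique, and it is linear in $(x,r)$. Comparing it with $\mathbf e=0$ shows that $\mathbf e$ and $\hat x_N$ are $O(|x|+|r|)$ at the minimum. Stationarity of (\ref{eq_J}) in $e_0$ gives
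\[
\Omega e_0=-B\T(F\T)^{N-1}\big[(S-P)\hat x_N+(H-S)r\big].
\]
Thus $e_0=L_1x+L_2r$ with $L_1,L_2=O(\eps)$.

If $x=r\in E$, the zero input is optimal and $Kx=Gr$, so $e_0=0$. Hence $(L_1+L_2)\Pi=0$, and we may take $\Lambda=L_1$ and $\Lambda'=L_1+L_2$.
\end{IEEEproof}

It is convenient to express the protocol through the increment of the state.

\begin{lemma}\label{lem_step}
Let $\eps\leq c$ and $\theta=(1+\theta_0)/2$. There are real matrices $U,V=O(\eps)$, $Y=O(1)$ and $X$ with $|X|\leq\theta$ such that, for all $x,r\in\mathbb{C}^n$, the vectors in (\ref{eq_protocol}) and the increment $\delta\triangleq Ax+Bu-x$ satisfy
\begin{gather}
e=Ur^\perp+V\delta,\qquad x^\perp=Xr^\perp+Y\delta,\qquad |x-r|\leq C(|r^\perp|+|\delta|),\label{eq_fast}\\
\Pi(r-x)=\Pi P(\delta-Be).\label{eq_slow}
\end{gather}
\end{lemma}
\begin{IEEEproof}
We have $x+\delta=Fx+BGr+Be$. Since $(I-F)^{-1}=H\T$ and $T\Pi=\Pi$, this gives
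\begin{equation}\label{eq_xr}
x-r=(T-I)r^\perp-H\T(\delta-Be).
\end{equation}
Lemma \ref{lem_T} gives $\Pi H\T=\Pi P$, so applying $\Pi$ yields (\ref{eq_slow}). Substituting (\ref{eq_xr}) into (\ref{eq_protocol}) yields
\[
(I-\Lambda H\T B)e=[\Lambda(T-I)+\Lambda']r^\perp-\Lambda H\T\delta ,
\]
which defines $U$ and $V$ for small $\eps$. The rest of (\ref{eq_fast}) follows from (\ref{eq_xr}), with $X=(I-\Pi)(T+H\T BU)$ and $Y=(I-\Pi)H\T(BV-I)$. Finally, $|X|\leq\theta_0+C\eps\leq\theta$.
\end{IEEEproof}

\section{Consensus Analysis}\label{sec_analysis}
This section proves the main theorem and then derives its consequences for generic weights and for short horizons.

\subsection{Necessary and Sufficient Condition}
Let the columns of $\Upsilon$ be a basis of $E$. We call the pair $(Q,R)$ \emph{nondegenerate} if $E=\{0\}$ or the matrix $(\Upsilon\T Q\Upsilon)^{-1}\Upsilon\T P\Upsilon$ has only simple eigenvalues. This property does not depend on the basis or on the state coordinates.

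\begin{theorem}\label{thm_main}
Let $(A,B)$ be stabilizable and $\beta\geq1$. There is $c=c(A,B,\beta)>0$ with the following property. Let the agents (\ref{eq_agent}) use Problem \ref{prob} with weights satisfying (\ref{eq_bounds}), and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $m=1$ and $\eps\leq c$;
\item[(b)] $Q_1=\dots=Q_M$, $\dim E\leq1$ and $\eps\leq c$;
\item[(c)] $Q_1=\dots=Q_M$ and $\eps\leq c/\ell$;
\item[(d)] all agents use the same $(Q,R,S,N)$, the pair $(Q,R)$ is nondegenerate, and $\eps\leq c'$, where $c'\in(0,c]$ depends only on $(A,B,\beta,Q,R)$.
\end{itemize}
Then the network reaches consensus if and only if $\cG$ has a spanning tree or $E=\{0\}$. When it does, all states converge exponentially to a common point of $E$.
\end{theorem}

\begin{remark}\label{rem_horizon}
By (\ref{eq_decay}), the bound on $\eps$ in (a), (b) and (d) holds once all $N_i$ exceed a threshold that is independent of $\cG$, $M$ and the delays. The bound in (c) holds once
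\begin{equation}\label{eq_log}
\min_iN_i\geq\frac{\log\ell}{\log(1/\rho)}+C .
\end{equation}
Any sharper estimate of the form (\ref{eq_decay}) for the given weights can be used here. Case (c) thus needs no information on the edge weights, and on undirected graphs it needs none on $M$. The alternative $E=\{0\}$ does not appear in \cite[Theorem 2]{LY}. In that case all states tend to zero, even on a disconnected graph.
\end{remark}

Four lemmas prepare the proof. In all of them the agents share their state weight, normalized to $I$, and $\eps$ is sufficiently small.

Fix a component $\cC$. A \emph{family} is a collection $x=(x_i)_{i\in\cC}$ of complex vectors, extended by $x_j=0$ for $j\notin\cC$. Agent matrices act componentwise, for instance $(Px)_i=P_ix_i$. Put
\[
\ip{x}{x'}=\sum_{i\in\cC}\pi_ix_i^*x_i',\qquad \|x\|^2=\ip{x}{x},\qquad (\cW x)_i=\sum_jw_{ij}\zeta_{ij}x_j ,
\]
where the multipliers $\zeta_{ij}\in\mathbb{C}$ satisfy $|\zeta_{ij}|\leq1$. Jensen's inequality and (\ref{eq_balance}) give $\|\cW x\|\leq\|x\|$, and $\cW$ commutes with $\Pi$. Families $x,r$ determine families $u,e,\delta$ as in Lemma \ref{lem_step}. If $r^\perp=\cW x^\perp$, then (\ref{eq_fast}) gives $\|x^\perp\|\leq\theta\|x^\perp\|+C\|\delta\|$, and hence
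\begin{equation}\label{eq_slave}
\|r^\perp\|\leq\|x^\perp\|\leq C\|\delta\|,\qquad \|x-r\|\leq C\|\delta\|,\qquad \|e\|\leq C\eps\|\delta\| .
\end{equation}

A \emph{mode} is a pair $(z,x)$ with $|z|\geq1$ and $\|x\|=1$ such that the references $r=\cW x$ produce the increments $\delta=(z-1)x$. For a mode we write $y=\Pi x$, $\eta=|z-1|=\|\delta\|$, and
\begin{gather*}
\sigma=\|x\|^2-\|r\|^2\geq0,\qquad \Delta=\sum_{i\in\cC}\sum_{j=1}^Mf_{ij}|\zeta_{ij}x_j-x_i|^2,\\
D=2\re\ip{Gr}{\Omega e}+\ip{e}{\Omega e}.
\end{gather*}
The number $D$ is the energy supplied by the finite horizon error. Our aim is to show that it vanishes.

\begin{lemma}\label{lem_energy}
Every mode satisfies
\begin{equation}\label{eq_energy}
\eta^2+|\re(z-1)|+\sigma+\Delta\leq CD,\qquad D\leq C\eps\eta,\qquad \eta\leq C\eps .
\end{equation}
If $D=0$, then $z=1$, $x^\perp=0$, and $x_i=\zeta_{ij}x_j$ whenever $i\in\cC$ and $w_{ij}>0$.
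\end{lemma}
\begin{IEEEproof}
Apply (\ref{eq_square}) to each agent, using $Ax_i+Bu_i=zx_i$, and sum with the weights $\pi_i$. The result is
\[
D=(|z|^2-1)\ip{x}{Px}+\sigma+\ip{r}{(I-T)r}+\ip{u}{Ru}.
\]
All four terms are nonnegative. By Lemma \ref{lem_T} and $P_i\geq I$, each of $|z|^2-1$, $\sigma$, $\|r^\perp\|^2$ and $\|u\|^2$ is at most $CD$.

Since $\|\cW y\|\leq\|y\|$, we have $\|x^\perp\|^2\leq\sigma+\|r^\perp\|^2\leq CD$. The identity $(z-1)x=(A-I)x^\perp+Bu$ then gives $\eta^2\leq CD$, and $2\re(z-1)=|z|^2-1-\eta^2$ is $O(D)$. Next,
\[
\sum_jw_{ij}|\zeta_{ij}x_j-x_i|^2=|x_i-r_i|^2+\sum_jw_{ij}|\zeta_{ij}x_j|^2-|r_i|^2 .
\]
Summing and using (\ref{eq_balance}) and (\ref{eq_slave}) gives $\Delta\leq\|x-r\|^2+\sigma\leq CD$.

On the other hand, the definition of $D$ and (\ref{eq_slave}) give $D\leq C\eps\eta+C\eps^2\eta^2\leq C\eps\eta+C\eps^2D$. For small $\eps$ this implies $D\leq C\eps\eta$, and then $\eta^2\leq C\eps\eta$. If $D=0$, then $\eta=\Delta=0$, and $x^\perp=0$ by (\ref{eq_slave}).
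\end{IEEEproof}

\begin{lemma}\label{lem_uniform}
In cases (b) and (d), every mode has $D=0$, for arbitrary multipliers $|\zeta_{ij}|\leq1$.
\end{lemma}
\begin{IEEEproof}
It suffices to prove $D=O(\eps D)$. We first compute $e$ to first order in $z-1$. The equations
\[
\Gamma_i=X_i\bar\Gamma_i+Y_i,\qquad \bar\Gamma_i=\sum_jw_{ij}\Gamma_j,\qquad i=1,\dots,M,
\]
define a contraction in the norm $\max_i|\Gamma_i|$. They therefore have a unique solution, consisting of real matrices $\Gamma_i=O(1)$. Define the families
\[
b_i=x_i^\perp-(z-1)\Gamma_iy_i,\qquad h_i=r_i^\perp-(z-1)\bar\Gamma_iy_i .
\]
By (\ref{eq_fast}) and $r^\perp=\cW x^\perp$,
\begin{align*}
b_i&=X_ih_i+(z-1)Y_ix_i^\perp,\\
h_i&=(\cW b)_i+(z-1)\sum_jw_{ij}\Gamma_j(\zeta_{ij}y_j-y_i).
\end{align*}
Hence $\|h\|\leq\theta\|h\|+C\eta^2+C\eta\sqrt\Delta$, and (\ref{eq_energy}) gives $\|h\|\leq CD$. Again by (\ref{eq_fast}),
\[
e_i=(z-1)(U_i\bar\Gamma_i+V_i)y_i+U_ih_i+(z-1)V_ix_i^\perp .
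\]
Let $\Xi_i:E\to E$ be the restriction of $\Pi P_iB(U_i\bar\Gamma_i+V_i)$. It is real and $O(\eps)$, and in the norm $\|\cdot\|$,
\begin{equation}\label{eq_Xi}
\Pi PBe=(z-1)\Xi y+O(\eps D).
\end{equation}
Now $\ip{Gr}{\Omega e}=\ip{Hr}{Be}$, $Hy=Py$ and $\|r-y\|\leq C\eta$. Thus $\ip{Gr}{\Omega e}=\ip{y}{PBe}+O(\eps\eta^2)$, and
\begin{equation}\label{eq_D}
D=2\re\big[(z-1)\ip{y}{\Xi y}\big]+O(\eps D).
\end{equation}

In case (b), either $y=0$ or each $\Xi_i$ is a real scalar. So $\ip{y}{\Xi y}$ is real and $O(\eps)$. Since $\re(z-1)=O(D)$, we obtain $D=O(\eps D)$.

In case (d), let the constants depend also on $(Q,R)$. Here $\Gamma_i=(I-X)^{-1}Y$, so $\Xi_i=\Xi$ does not depend on $i$. Let $P_E$ be the restriction of $\Pi P$ to $E$, and work in an orthonormal basis of $E$ in which $P_E$ is diagonal. Its diagonal entries are distinct. For small $\eps$, the real matrix $P_E-\Xi$ therefore has simple real eigenvalues and a real matrix of eigenvectors $\Psi=I+O(\eps)$. Put $Z=(\Psi\Psi\T)^{-1}-I$. Then $Z$ is symmetric and $O(\eps)$, and $(I+Z)(P_E-\Xi)$ is symmetric. Consequently
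\[
Z'\triangleq Z(P_E-\Xi)-\Xi=(I+Z)(P_E-\Xi)-P_E
\]
is real, symmetric and $O(\eps)$, so that $\re[(z-1)\ip{y}{Z'y}]=O(\eps D)$. By (\ref{eq_slow}) and (\ref{eq_Xi}),
\[
\cW y-y=(z-1)(P_E-\Xi)y+O(D).
\]
Substituting $\Xi=Z(P_E-\Xi)-Z'$ into (\ref{eq_D}) now gives
\[
D=2\re\ip{Zy}{\cW y-y}+O(\eps D).
\]
Let $y^a$ be the scalar coordinate families of $y$ in an orthonormal eigenbasis of $Z$. Each $\re\ip{y^a}{y^a-\cW y^a}$ is nonnegative, because $\cW$ is nonexpansive. Therefore
\begin{align*}
2|\re\ip{Zy}{\cW y-y}|&\leq2|Z|\re\ip{y}{y-\cW y}\\
&=|Z|\big(\|y-\cW y\|^2+\|y\|^2-\|\cW y\|^2\big)\\
&\leq|Z|\big(\|x-r\|^2+\sigma\big)\leq C\eps D .
\end{align*}
This proves $D=O(\eps D)$ in case (d) as well.
\end{IEEEproof}

\begin{lemma}\label{lem_cycle}
In case (c), every mode with $\zeta_{ij}=z^{-\tau_{ij}}$ has $D=0$.
\end{lemma}
\begin{IEEEproof}
By (\ref{eq_slow}), (\ref{eq_slave}) and $\eta\leq C\eps$,
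\begin{equation}\label{eq_pair}
\ip{y}{\cW y-y}=\ip{y}{P(\delta-Be)}=(z-1)\ip{x}{Px}+O(\eps\eta).
\end{equation}
Any closed sequence of vectors $p_0,p_1,\dots,p_L=p_0$ satisfies
\begin{equation}\label{eq_sector}
\Big|\sum_{s<L}p_s^*(p_{s+1}-p_s)\Big|\leq\Big(\sum_{s<L}|p_{s+1}-p_s|\Big)^2\leq L\sum_{s<L}|p_{s+1}-p_s|^2 ,
\end{equation}
since $p_s^*$ can be replaced by $(p_s-p_0)^*$ in the first sum.

Take a cycle of duration $L\leq\ell$ in the decomposition of $f$. For each of its consecutive pairs $(i,j)$, pass from $y_i$ to $z^{-\tau_{ij}}y_j$ in one step, and then to $y_j$ by $\tau_{ij}$ multiplications by $z$. This produces a closed sequence of $L$ steps. With $\nu_{ij}=\sum_{s=1}^{\tau_{ij}}|z^{-s}y_j|^2$, the pair $(i,j)$ contributes
\[
y_i^*(\zeta_{ij}y_j-y_i)+(z-1)\nu_{ij}\qquad\text{and}\qquad|\zeta_{ij}y_j-y_i|^2+\eta^2\nu_{ij}
\]
to the first and the last sum in (\ref{eq_sector}), respectively.

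Sum over the cycles with their coefficients. Each remaining pair $i\in\cC$, $j\notin\cC$ contributes $-f_{ij}|y_i|^2$ to $\ip{y}{\cW y-y}$ and at least $f_{ij}|y_i|^2$ to $\Delta$. With $\nu=\sum_{i,j\in\cC}f_{ij}\nu_{ij}\geq0$, we obtain
\[
\big|\ip{y}{\cW y-y}+(z-1)\nu\big|\leq\ell(\Delta+\eta^2\nu).
\]
Combine this with (\ref{eq_pair}), $\ip{x}{Px}\geq1$ and (\ref{eq_energy}):
\[
\eta(1+\nu)\leq C\eps\eta+\ell(\Delta+\eta^2\nu)\leq C\eps\ell\,\eta(1+\nu).
\]
If $C\eps\ell<1$, then $\eta=0$, and $D=0$ by (\ref{eq_energy}).
\end{IEEEproof}

The last lemma excludes a common drift.

\begin{lemma}\label{lem_drift}
Let $\cC$ be closed, let $x$ be a real family, and let $v\in E$ be real. Suppose that the references $r_i=\sum_jw_{ij}x_j-t_iv$, with real $t_i\geq0$, produce $\delta_i=v$ for all $i\in\cC$. Then $v=0$.
\end{lemma}
\begin{IEEEproof}
With $\zeta_{ij}=1$, (\ref{eq_slave}) gives $\|e\|\leq C\eps|v|$. Since $\cC$ is closed, $\sum_{i\in\cC}\pi_iw_{ij}=\pi_j$. Using (\ref{eq_slow}),
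\[
0\geq-\sum_i\pi_it_i|v|^2=\sum_i\pi_iv\T(r_i-x_i)=\sum_i\pi_iv\T P_i(v-Be_i)\geq(1-C\eps)|v|^2 .
\]
For small $\eps$ this forces $v=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_main}]
The closed loop is a real linear time-invariant system in the variables $x_i(k-s)$, $0\leq s\leq\bar\tau$. Its matrix is block triangular with one diagonal block for each component $\cC$. This block describes $\cC$ with all outside states set to zero.

\emph{Step 1: If the block of $\cC$ has an eigenvalue $z$ with $|z|\geq1$, then $z=1$, $\cC$ is closed, and each eigenvector has all its entries $x_i$ equal to one $v\in E$.} An eigenvector corresponds to a nonzero solution $x_i(k)=z^kx_i$. In cases (b)--(d), after scaling, this is a mode with $\zeta_{ij}=z^{-\tau_{ij}}$. By Lemmas \ref{lem_energy}--\ref{lem_cycle}, $z=1$, $x_i\in E$, and $x_i=x_j$ whenever $i\in\cC$ and $w_{ij}>0$. So $x$ is a nonzero constant on $\cC$. As it vanishes outside $\cC$, the component is closed.

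In case (a), stabilizability implies that the $n\times(n+1)$ matrix $[zI-A,\;B]$ has rank $n$. Hence the space
\[
\mathcal S_z=\{\xi:(zI-A)\xi\in\operatorname{im}B\}
\]
has dimension at most one for every $|z|\geq1$. In particular $\dim E\leq1$, because $E\subset\mathcal S_1$. All $x_j$ lie in $\mathcal S_z$, so $x_j=\alpha_jp$ for one vector $p\neq0$. Choose $i$ with $|\alpha_i|$ maximal. Then $r_i=\mu x_i$, where
\[
\mu=\sum_jw_{ij}z^{-\tau_{ij}}\alpha_j/\alpha_i,\qquad|\mu|\leq1 .
\]
Consider the network consisting of agent $i$ alone, with a self-loop of multiplier $\mu$. It falls under case (b), and $(z,x_i)$ is a mode of it after scaling. Lemmas \ref{lem_energy} and \ref{lem_uniform} give $z=1$, $x_i\in E$ and $\mu=1$. By maximality, $\alpha_j=\alpha_i$ for every $j$ with $w_{ij}>0$. Repeating the argument at these agents proves the claim.

\emph{Step 2: The eigenvalue $1$ of a diagonal block is semisimple.} Otherwise, by Step 1, a real Jordan chain yields a solution $x_i(k)=x_i+kv$ on a closed component, with $0\neq v\in E$. In cases (b)--(d) this contradicts Lemma \ref{lem_drift} with $t_i=\sum_jw_{ij}\tau_{ij}$.

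In case (a), the equations $v=(A-I)x_i+Bu_i$ show that $x_j-x_i\in\mathcal S_1=\operatorname{span}(v)$ for $i,j\in\cC$. Choose $i\in\cC$ with $v\T x_i$ maximal. Then $r_i=x_i-tv$ for some $t\geq0$. This contradicts Lemma \ref{lem_drift} for the network consisting of agent $i$ alone.

\emph{Step 3: Convergence.} By Steps 1 and 2, the blocks of the components that are not closed are stable. On each closed component, the states converge exponentially to a common point of $E$. If $E=\{0\}$, all blocks are stable, and all states tend to zero.

For every $v\in E$, the constant $x_i\equiv v$ is a solution of the closed loop. If $\cG$ has a spanning tree, let $v$ be the limit on its only closed component. The differences $x_i-v$ of the other agents then obey a stable system with an exponentially decaying input, so they decay exponentially.

If $\cG$ has no spanning tree and $E\neq\{0\}$, there are at least two closed components. When initialized at different points of $E$, they remain there, and consensus fails.
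\end{IEEEproof}

\subsection{Sufficient Conditions for General Linear Systems}
The following two consequences apply to every stabilizable plant and require no information on the network.

\begin{corollary}\label{cor_generic}
Let $(A,B)$ be stabilizable. There is an open set of positive definite pairs $(Q,R)$, of full Lebesgue measure, with the following property. For each such pair and each $S\geq0$ there is $N_0$ such that, if all agents use $(Q,R,S)$ and a common horizon $N\geq N_0$, the conclusion of Theorem \ref{thm_main} holds for all graphs and all constant delays.
\end{corollary}
\begin{IEEEproof}
By case (d), it suffices to show that the degenerate pairs form a closed null set. We may assume $\dim E\geq2$. By the implicit function theorem, $P$ depends smoothly on $(Q,R)$, and its derivative is the unique solution of
\[
\dot P=F\T\dot PF+\dot Q+K\T\dot RK .
\]
Given symmetric $Z$ and $\dot R$, the choice $\dot Q=Z-F\T ZF-K\T\dot RK$ gives $\dot P=Z$. The matrix $K\Upsilon$ is injective, since a vector $v\in E$ with $Kv=0$ satisfies $Fv=v$. Varying $\dot R$ therefore makes $\Upsilon\T\dot Q\Upsilon$ an arbitrary symmetric matrix without changing $\dot P$. Hence
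\[
(Q,R)\mapsto(\Upsilon\T P\Upsilon,\ \Upsilon\T Q\Upsilon)
\]
is a submersion. The degenerate pairs are the preimage of the zero set of a nonzero polynomial, namely the discriminant in $\lambda$ of $\det(P'-\lambda Q')$ as a function of symmetric matrices $(P',Q')$. This preimage is closed and null.
\end{IEEEproof}

\begin{corollary}\label{cor_terminal}
Let $(A,B)$ be stabilizable, $Q_i>0$ and $R_i>0$, and suppose that $m=1$ or $Q_1=\dots=Q_M$. Replace the terminal term of Problem \ref{prob} by
\[
|\hat x_{N_i}-P_i^{-1}H_ir_i(k)|_{P_i}^2 .
\]
Then the conclusion of Theorem \ref{thm_main} holds for all horizons $N_i\geq1$, all graphs and all constant delays.
\end{corollary}
\begin{IEEEproof}
The new terminal term equals $\Phi(\hat x_{N_i})$ up to a constant. By (\ref{eq_telescope}), the cost is $\sum_l|e_l|_\Omega^2$ up to a constant, so (\ref{eq_protocol}) holds with $\Lambda=\Lambda'=0$. The proof of Theorem \ref{thm_main} uses $\eps$ only through the bounds on these two matrices. Case (a) or case (c) therefore applies with $\eps$ replaced by $0$.
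\end{IEEEproof}

\section{Case Studies}\label{sec_cases}
Two examples, both solved exactly, show that the restrictions in Theorem \ref{thm_main} cannot simply be dropped.

\subsection{Directed Ring Case}
Identify $\mathbb{R}^4$ with $\mathbb{C}^2$ and $\mathbb{R}^2$ with $\mathbb{C}$. Let all agents use a common horizon $N$ and
\begin{equation}\label{eq_example}
A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad Q=I,\quad R=1,\quad S=\begin{bmatrix}2&\iota\\-\iota&2\end{bmatrix}.
\end{equation}
In real form this is a controllable plant with $n=4$, $m=2$ and $\dim E=2$. All three weights are symmetric and positive definite, so the example lies in the setting of \cite{LY}.

\begin{theorem}\label{thm_ring}
Consider the data (\ref{eq_example}) without delays. There is an absolute constant $C$ such that, for $N\geq\log_2M+C$, every network of $M$ agents with a spanning tree reaches consensus. For $2\leq N\leq\log_2M-5$, the directed ring of $M$ agents has solutions with exponentially growing disagreement.
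\end{theorem}
\begin{IEEEproof}
In this proof, subscripts on $P,H,K$ count the remaining steps. The cost-to-go is $x^*P_lx-2\re(x^*H_lr)$ plus a term independent of $x$. Dynamic programming gives $P_0=H_0=S$ and
\begin{gather*}
K_l=(1+B^*P_lB)^{-1}B^*P_lA,\\
P_{l+1}=I+(A-BK_l)^*P_lA,\qquad H_{l+1}=I+(A-BK_l)^*H_l .
\end{gather*}
The applied input is $-K_{N-1}x+(1+B^*P_{N-1}B)^{-1}B^*H_{N-1}r$. We find $K_0=[(2-\iota)/5,\;0]$ and, by induction for $l\geq1$,
\[
P_l=\begin{bmatrix}2&0\\0&1\end{bmatrix},\qquad K_l=\begin{bmatrix}\tfrac12&0\end{bmatrix},\qquad H_l=\begin{bmatrix}2&-1+2^{1-l}(2+\iota)/5\\0&1\end{bmatrix}.
\]
In particular $P={\rm diag}(2,1)$ and $|F^l|=\sqrt2\,2^{-l}$ for $l\geq1$. Since $\ell\leq M$, the first assertion follows from Theorem \ref{thm_main}(c).

Write $x_i=(p_i,q_i)$, and let agent $i$ listen only to agent $i+1$ modulo $M$. For $N\geq2$,
\[
u_i=\tfrac12(p_{i+1}-p_i)+\gamma q_{i+1},\qquad\gamma=2^{-N}(2+\iota)/5 .
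\]
Let $\mu=\exp(-2\pi\iota/M)$. States of the form $x_i=\mu^i\xi$ keep this form, and $\xi$ is multiplied at each step by
\[
\begin{bmatrix}(\mu+1)/2&\gamma\mu\\(\mu-1)/2&\gamma\mu\end{bmatrix}.
\]
This matrix has trace $t=(\mu+1)/2+\gamma\mu$ and determinant $d=\gamma\mu$. If its eigenvalues $z_1,z_2$ both lie in the closed unit disc, then
\begin{align*}
|t-d\bar t|&=\big|z_1(1-|z_2|^2)+z_2(1-|z_1|^2)\big|\\
&\leq(|z_1|+|z_2|)(1-|d|)\leq1-|d|^2=1-|\gamma|^2 .
\end{align*}
Direct calculation, however, gives
\[
t-d\bar t=1-|\gamma|^2+\tfrac12(1+\gamma)(\mu-1).
\]
The last term has positive real part exactly when
\[
\cot(\pi/M)>\frac{1+\re\gamma}{\operatorname{Im}\gamma}=5\cdot2^N+2 .
\]
If $M\geq2^{N+5}$, then $\cot(\pi/M)\geq M/4\geq8\cdot2^N$, so this inequality holds. An eigenvalue then lies outside the closed unit disc. Since $\mu\neq1$, the corresponding solution has exponentially growing disagreement.
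\end{IEEEproof}

Thus (\ref{eq_log}) is attained up to an additive constant, with $\rho=1/2$ and $\ell=M$. The weights are degenerate, as Theorem \ref{thm_main}(d) requires: $P$ acts as $2I$ on the real two-dimensional space $E$.

\subsection{Unequal State Weights Case}
Let two agents listen to each other without delay, with $A=0$ and $B=I_2$, so that $E=\{0\}$. Take
\[
Q_1=\begin{bmatrix}3&6\\6&13\end{bmatrix},\qquad R_1=\begin{bmatrix}1&2\\2&7\end{bmatrix},\qquad \Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix},
\]
together with $Q_2=\Sigma Q_1\Sigma$, $R_2=\Sigma R_1\Sigma$ and $S_i=Q_i$. The stages of Problem \ref{prob} decouple, and for every horizon $x_i(k+1)=(R_i+Q_i)^{-1}Q_ir_i(k)$. The subspace $x_2=\Sigma x_1$ is invariant, and on it
\[
x_1(k+1)=\begin{bmatrix}1&3/4\\1/4&0\end{bmatrix}x_1(k).
\]
This matrix has the eigenvalue $(2+\sqrt7)/4>1$, with eigenvector $(2+\sqrt7,\,1)\T$. The eigenvector is not fixed by $\Sigma$, so $x_1-x_2$ diverges along it. Hence case (a) does not extend to $m=2$, and the shared state weight cannot be omitted from cases (b) and (c).

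\section{CONCLUSIONS}\label{sec_conclusion}
For agents with a single input or a shared state weight, the spectral condition of Li and Yan holds automatically at long horizons, and consensus persists under unequal tuning of the other parameters and under constant delays. The required horizon is independent of the network in cases (a), (b) and (d) of Theorem \ref{thm_main}. In case (c) it is logarithmic in the cycle time, and this order is sharp.

The constants in these horizon bounds have not been evaluated numerically. For short horizons with the original terminal cost, a test such as that of \cite{LY} is still needed. The results concern fixed graphs, unconstrained inputs and agreement on an equilibrium.

\end{document}
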